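# Which Anomalous Cliques Can Be Found Efficiently? Joint Egonets and the Localization Threshold of an Inhomogeneous Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an inhomogeneous network, the anomalousness of a clique depends on its members as well as its size. We ask which property of the members makes the clique *computationally* visible, and whether searching inside egonets can always exploit it. We answer this for an arbitrary matrix $P$ of edge probabilities bounded away from one. An explicit score, summed over the subsets of at most $r$ clique members, defines a size $k_r$. Well below $k_r$, no sum of statistics of $r$-node subgraphs can detect or localize the clique. For fixed $r$ and sizes well above $k_r\log^2 n$, a search through intersections of egonets recovers it exactly in time $n^{r+O(1)}$. For $P$ of bounded rank, the threshold is, up to factors $n^{\epsilon}$, the smaller of $\sqrt n$ and the size at which the clique first contains one pair with polynomially small edge probability. This threshold is attained without knowing $P$, and without eigenvalue or incoherence conditions. In a dense Chung–Lu network with uniformly spread weights, $k_r=\Theta(n^{1/r})$ for $r\ge3$, so the familiar $\sqrt n$ barrier disappears.

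## 1 Introduction

A set of mutually adjacent nodes is called a clique, and it is anomalous if the background model is unlikely to have produced it. *Detection* asks whether such a clique is present, and *localization* asks for its members. We study how small the clique can be if these tasks must be carried out in polynomial time.

We use the following testing problem. Fix $\eta\in(0,1)$, and let $P$ be a symmetric $n\times n$ matrix with $0<P_{ij}\le 1-\eta$ for $i\ne j$. Let $G$ be the adjacency matrix of a simple graph with independent edges $G_{ij}\sim\text{Bernoulli}(P_{ij})$. Independently, let $S$ contain each node $i$ independently with probability $\rho_i=k\alpha_i$. Here $\alpha$ is a positive probability vector and $0<k\le k_{\max}=1/(2\max_i\alpha_i)$, so that $k$ is the expected size of $S$. We observe $A$ and test
$$H_0:\ A=G\qquad\text{vs.}\qquad H_1:\ A\text{ is }G\text{ with all edges inside }S\text{ added}.$$
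The choice $\alpha_i=1/n$ is called *uniform planting*.

For Erdős–Rényi (ER) networks of constant density this is the planted clique problem. Cliques of order $\sqrt n$ can be found by spectral methods (Alon et al., 1998) or semidefinite programming (Feige and Krauthgamer, 2000), and Kunisky and Mao (2026) give the best known tradeoffs between the constant and the running time. Low-degree polynomials fail below this scale, both for detection (Hopkins, 2018) and for localization (Schramm and Wein, 2022). Extensions cover dense subgraphs (Bhaskara et al., 2010; Dhawan et al., 2023), partially observed graphs (Mardia et al., 2024), and arbitrary planted subgraphs (Yu et al., 2024; Huleihel, 2026). The background is homogeneous in all of these threshold results.

Less is known for inhomogeneous backgrounds. Bogerd et al. (2020) raised the general issue of how inhomogeneity affects the complexity of clique problems. Bogerd et al. (2021) obtained statistical detection limits using an intractable scan, and Jin et al. (2023) studied the $\sqrt n$ barrier for detecting a small community in degree-corrected blockmodels. The closest work is that of Bhadra and Sengupta (2018), who rank nodes by the centered number of edges in their *egonets*, the subgraphs spanned by their neighbors. In dense networks their guarantees require $k\gg\sqrt n$. Their simulations show that cliques of equal size can differ greatly in difficulty, and they remark that a detectable clique may be hard to localize.

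We identify the quantity that governs these differences, and show that intersections of egonets suffice to exploit it. Our main contribution is an exact localization algorithm that matches a low-degree lower bound for *every* $P$ and $\alpha$ as above. To our knowledge, no such result was available even for rank-one $P$. For bounded rank we also determine the threshold explicitly and remove the need to know $P$.

Section 2 describes the method and Section 3 states its theoretical properties. Section 4 works out examples, and Section 5 discusses limitations. The theorems are proved in the Appendix.

*Notations:* Limits are as $n\to\infty$, and "whp" means with probability tending to one. We write $a_n\ll b_n$ for $a_n=o(b_n)$. For a matrix $W$, $\|W\|$ and $\|W\|_F$ are the operator and Frobenius norms, $W[U]$ is the principal submatrix on $U$, and $\overline W(v,X)=|X|^{-1}\sum_{u\in X}W_{vu}$. Subscripts $0$ and $1$ on $\mathbb E$ and $\mathrm{sd}$ refer to the two hypotheses. Arithmetic on real inputs has unit cost.

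## 2 The joint egonet method

For a set $T$ of nodes, define
$$\rho(T)=\prod_{i\in T}\rho_i,\qquad \pi(T)=\prod_{\{i,j\}\subseteq T}P_{ij},\qquad w(T)=\frac{\rho(T)}{\pi(T)},$$
with empty products equal to one. Thus $w(T)$ compares the chance that $T$ is planted with the chance that it is a clique of the background. The *score of order $r$* and the *threshold of order $r$* are
$$Z_r(S)=\sum_{T\subseteq S,\ 1\le|T|\le r}w(T),\qquad k_r=\inf\Big\{k\le k_{\max}:\ \mathbb P\big(Z_r(S)\ge1\big)\ge\tfrac12\Big\}.\tag{1}$$
We put $k_r=k_{\max}$ if the set is empty. Both $w$ and the law of $S$ depend on $k$, and the probability in (1) is nondecreasing in $k$. Under uniform planting $Z_1(S)=|S|k/n$, so $k_r\le k_1\le2\sqrt n$ for large $n$.

The method looks for a *shortlist* $U$ in which the clique is above the square-root barrier, meaning $|S\cap U|^2\gg|U|\log n$. Such a shortlist may consist almost entirely of non-members. Algorithm 1 turns it into $S$ by combining the semidefinite program of Feige and Krauthgamer (2000) with a cleanup in the style of Alon et al. (1998).

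> **Algorithm 1: Completing a shortlist.** Input: $A$, $\eta$ and a nonempty set $U$.
>
> 1. Maximize $\sum_{i,j}Q_{ij}$, to additive error $1$, over positive semidefinite $Q\in\mathbb R^{U\times U}$ with trace $1$ and with $Q_{ij}=0$ for distinct nonadjacent $i,j$.
> 2. For each $j\in U$ and $1\le s\le|U|$, let $K'=\{i\in U:sQ_{ij}\ge1/2\}$. Let $Y$ consist of the nodes of $[n]$ that are equal or adjacent to at least $(1-\eta/8)s$ nodes of $K'$.
> 3. For each such $Y$ and each $0\le\ell\le n$, form the set of nodes of $Y$ that are nonadjacent to at most $\ell$ other nodes of $Y$. Output those sets that are cliques.

To construct shortlists, let $\mathcal N_R$ be the set of common neighbors of a set $R$. We call the subgraph it spans the *joint egonet* of $R$. Alon et al. (1998) used these subgraphs to gain constant factors in ER networks. We shortlist the small cliques of a joint egonet that the background explains poorly. For $T$ disjoint from $R$, put
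$$\beta(T\mid R)=\frac{w(R\cup T)}{\max_{X\subseteq T}w(R\cup X)}\in(0,1].$$
Up to a factor $2^{|T|}$, this is the probability that $T\subseteq S$, given that $R\subseteq S$ and that $R\cup T$ is a clique.

Listing every clique with large $\beta$ is not enough, because a few non-members may lie in very many of them and flood the list. We therefore thin the family of eligible sets before looking at $A$.

> **Algorithm 2: Joint egonet search.** Input: $A,P,\rho,\eta,r$.
>
> Do the following for each triple $\tau=(R,q,b)$ with $q\ge1$, $|R|+q\le r$, and $b\in\{1,\frac12,\frac14,\dots\}\cap[\frac1n,1]$.
>
> 1. Let $\mathcal F_\tau=\{T\subseteq[n]\setminus R:\ |T|=q,\ \beta(T\mid R)\ge b\}$.
> 2. Start from $\mathcal E_\tau=\emptyset$ and go through $\mathcal F_\tau$ in a fixed order. Add $T$ to $\mathcal E_\tau$ if every nonempty $X\subseteq T$ currently satisfies
> $$\mathrm{load}(X):=\sum_{T'\in\mathcal E_\tau,\ T'\supseteq X}\rho(T'\setminus X)<1.$$
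> 3. Let $U_\tau$ be the union of those $T\in\mathcal E_\tau$ for which $R\cup T$ is a clique of $A$. If it is nonempty, run Algorithm 1 on it.
>
> Return a largest clique $\widehat S$ found, or $\emptyset$ if there is none.

For detection, we reject $H_0$ when
$$|\widehat S|\ge3\eta^{-1}\log n.\tag{2}$$

### 2.1 Estimation of $P$

We say that $P$ has *rank at most $d$* if this holds once its diagonal is filled with suitable numbers in $[0,1]$, and we use that diagonal from then on. This covers Chung–Lu models, stochastic blockmodels and random dot product graphs with latent positions in the unit ball.

The score involves reciprocals of entries that may be far smaller than their estimation error, so we avoid substituting an estimate into Algorithm 2. Instead, we use the estimate only to find two large sets with few edges between them.

> **Algorithm 3: Joint egonet search with unknown $P$.** Input: $A,d,\eta$ and $\delta>0$. Put $t=n^{-\delta}$.
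>
> 1. Let $\widehat P$ be the rank-$d$ truncated singular value decomposition of $A$.
> 2. For each $i$ such that $X_i=\{v:\widehat P_{iv}\le4t\}$ is nonempty, let $V_i=\{v:\overline A(v,X_i)\le9t\}$.
> 3. Run Algorithm 1 on $[n]$ and on each nonempty $V_i\cap\mathcal N_R$ with $|R|\le\lceil2/\delta\rceil$.
>
> Return a largest clique $\widehat S$ found, or $\emptyset$ if there is none.

## 3 Theoretical results

Throughout, $P,\alpha$ and $k$ may depend on $n$, while $\eta$ is fixed.

### 3.1 $P$ is known

In this subsection $r\ge1$ may also depend on $n$.

**Theorem 3.1 (Detection and localization).** *Algorithm 2 runs in time $n^{r+O(1)}$. Under $H_0$, the test (2) accepts whp. Under $H_1$, if*
$$k\gg20^r\,k_r\log^2n,\tag{3}$$
*then whp $\widehat S=S$ and the test rejects.*

Call a statistic *$r$-local* if it has the form $\sum_{|U|\le r}f_U(A[U])$, where the $f_U$ are arbitrary real functions that may depend on $P$ and $\rho$. The centered egonet degree $\sum_{j<l}A_{ij}A_{il}(A_{jl}-P_{jl})$ is $3$-local. Every polynomial of degree $D$ in the entries of $A$ is $2D$-local.

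**Theorem 3.2 (Lower bound).** *Let $M\ge4$ be an integer with $Mk<k_r$.*

*(a) Every $r$-local statistic $f$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\frac2{\sqrt M}\,(\mathrm{sd}_0f+\mathrm{sd}_1f).$$

*(b) There is an event $\mathcal G$, determined by $S$ and of probability at least $1-1/M$, such that all $r$-local $f_1,\dots,f_n$ satisfy*
$$\Big|\mathbb E_1\Big[\mathbf 1_{\mathcal G}\sum_{i\in S}f_i\Big]\Big|\le\sqrt{\frac2M}\,\Big(\mathbb E_1\sum_{i=1}^nf_i^2\Big)^{1/2}.$$
*If $k\ge1$, then also $\mathbb E_1\sum_i(f_i-\mathbf 1\{i\in S\})^2\ge(1-6/\sqrt M)\,k$.*

Hence for $1\le k\ll k_r$, no $r$-local statistic separates the hypotheses even weakly, and no $r$-local estimator asymptotically improves on estimating $S$ by the empty set.

**Remark 3.1.** Fix $r$, and suppose that at size $k$ some $r$-local statistic has means under $H_0$ and $H_1$ that differ by at least a positive constant times $\mathrm{sd}_0f+\mathrm{sd}_1f>0$. Then $k=\Omega(k_r)$, so exact localization takes polynomial time at every admissible size $k'\gg k\log^2n$. In this sense, no inhomogeneous background creates more than a polylogarithmic gap between detection and localization. For planted dense subgraphs, by contrast, the low-degree gap can be polynomial even in ER networks (Schramm and Wein, 2022).

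### 3.2 $P$ is unknown

We now assume uniform planting. Call a pair $i\ne j$ *$\delta$-rare* if $P_{ij}\le n^{-\delta}$. Let $h_\delta$ be the least $k$ at which $S$ contains a $\delta$-rare pair with probability at least $1/4$, with $h_\delta=\infty$ if no such pair exists. Put
$$k^*_\delta=\min\{\sqrt n,\ h_\delta\}.$$

**Theorem 3.3 (Threshold for bounded rank).** *Fix $\epsilon>0$. The following hold for all sufficiently large $n$.*

*(a) For fixed $r$ and any $P$, we have $k_r\ge n^{-\epsilon}k^*_{\epsilon/r}$.*

*(b) For fixed $d$ and $\delta>0$, there is $r=r(d,\delta,\epsilon)$ such that $k_r\le n^{\epsilon}k^*_\delta$ for every $P$ of rank at most $d$.*

**Theorem 3.4 (Detection and localization).** *Fix $d$ and $\delta,\epsilon>0$, and run Algorithm 3 with parameter $\min\{\delta,\epsilon/(2d+5)\}$. It takes polynomial time, and under $H_0$ the test (2) accepts whp. Under $H_1$, if $P$ has rank at most $d$ and $k\ge n^{\epsilon}k^*_\delta$, then whp $\widehat S=S$ and the test rejects.*

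The random dot product graph theorems of Bhadra and Sengupta (2018) need a lower bound on the $d$th eigenvalue of $P$ and an upper bound on the strength of the clique. Theorem 3.4 needs neither, although it uses the randomness of $S$.

**Remark 3.2.** The obstruction in Theorem 3.3(a) also follows from a reduction. Take an instance of planted clique in an ER network of density $p=n^{-\delta}$. At each pair with $P_{ij}>p$, add an edge with probability $(P_{ij}-p)/(1-p)$. Resample every other pair as $\text{Bernoulli}(P_{ij})$. This maps the null exactly to $H_0$, and it maps the alternative to $H_1$ unless $S$ contains a $\delta$-rare pair.

That exception has probability $o(1)$ when $k\ll h_\delta$, by the union argument at the start of Section A.2. Suppose now that $k\le n^{1/2-\epsilon}$ and $k\ll h_{\delta_n}$ for some $\delta_n\to0$. Then any efficient test for $P$ yields polynomial-size circuits for ordinary planted clique at density $n^{-o(1)}$ below the square-root barrier.

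### 3.3 Summary

Table 1 collects thresholds under uniform planting with $r$ fixed. The first row follows from
$$|S|k/n\le Z_r(S)\le\Big(\min_{i\ne j}P_{ij}\Big)^{-r^2}\sum_{q=1}^r(|S|k/n)^q.$$

| Background | Threshold |
|---|---|
| ER or blockmodel with fixed probabilities in $(0,1)$ | $k_r=\Theta(\sqrt n)$ |
| Dense Chung–Lu with uniformly spread weights (Section 4.1) | $k_r=\Theta(n^{1/r})$ for $r\ge3$ |
| Any bounded rank | $\min\{\sqrt n,h_\delta\}$, in the sense of Theorem 3.3 |
| Randomly scattered rare pairs (Section 4.2) | any limiting exponent in $(0,1/2)$ |

*Table 1: Thresholds under different background models.*

## 4 Examples

### 4.1 Chung–Lu model

Let $P_{ij}=\theta_i\theta_j$ with $\theta_i=ci/n$, where $c\in(0,1)$ is fixed. This is the deterministic counterpart of the uniform weights simulated by Bhadra and Sengupta (2018), and the network has constant density. We show that $k_r=\Theta(n^{1/r})$ for fixed $r\ge3$. Note that $\pi(T)=\prod_{i\in T}\theta_i^{|T|-1}$.

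Take $k=4rn^{1/r}$. By Chebyshev's inequality, with probability at least $1/2$ the set $S$ contains $r$ nodes of index at most $4rn/k$. They form a set $T$ with
$$w(T)\ge(k/n)^r\big(k/(4r)\big)^{r(r-1)}\ge1.$$

Conversely, $Z_r(S)\le\sum_{q\ge1}z^q$, where $z=(k/n)\sum_{i\in S}\theta_i^{-(r-1)}$. With probability at least $0.9$, no index $i\le n/(10k)$ belongs to $S$. The remaining indices contribute $O(k^r/n)$ to $\mathbb Ez$. If $k$ is a sufficiently small multiple of $n^{1/r}$, then $z<1/2$, and hence $Z_r(S)<1$, with probability at least $0.8$.

Thus $r=3$, the order of the ordinary egonet degree, already localizes cliques of size $k\gg n^{1/3}\log^2n$. Moreover $h_\delta=O(n^{\delta/2})$, since all pairs among the first $n^{1-\delta/2}$ nodes are $\delta$-rare. By Theorem 3.4, for each fixed $\gamma\in(0,1)$, cliques of size $n^\gamma$ can be localized in polynomial time with unknown weights.

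### 4.2 A model of unbounded rank

Fix $0<\sigma<\zeta$ with $\sigma+\zeta<1$. Draw an ER graph $F$ of density $n^{-\sigma}$, and let $P_{ij}=n^{-\zeta}$ on its edges and $P_{ij}=1/2$ elsewhere. Put $k=n^\gamma$ and $\gamma_*=\sigma/(\sigma+\zeta)$. The expected number of $q$-subsets of $S$ spanning exactly $e$ edges of $F$ is $O(n^{\gamma q-\sigma e})$, and each has $w=\Theta(n^{(\gamma-1)q+\zeta e})$.

Suppose $\gamma<\gamma_*$. Subsets with $\sigma e>\gamma q$ are absent whp. The others contribute $O(n^{q(\gamma/\gamma_*-1)})=o(1)$ in expectation, so $Z_r(S)\to0$ in probability for each fixed $r$.

Suppose $\gamma_*<\gamma<1$. Choose a rational $x>1$ with $(1-\gamma)/\zeta<x<\gamma/\sigma$. There is a graph with edge-to-node ratio $x$ and no subgraph of larger ratio (Ruciński and Vince, 1986). Since $n^{-\sigma}\gg k^{-1/x}$, it appears in $F[S]$ whp (Erdős and Rényi, 1960), and its node set has $w\ge1$.

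For typical $F$, the threshold exponent therefore tends to $\gamma_*$ as $r$ grows. This is an instance of the log-density threshold of Bhaskara et al. (2010). Rare pairs already appear at size $n^{\sigma/2}\ll n^{\gamma_*}$, so Theorem 3.3(b) needs its rank assumption. Furthermore, an observer who does not know $F$ sees exactly an ER background of density $1/2-o(1)$. Under the planted clique conjecture, knowledge of $P$ is therefore essential here.

## 5 Discussion

The score (1) determines both where local statistics must fail and where joint egonets localize the clique exactly. In bounded rank, the square-root barrier breaks essentially as soon as the clique contains one polynomially unlikely edge.

Theorem 3.2 concerns a class of statistics, and is not a lower bound against all efficient algorithms. For bounded rank, Remark 3.2 supplies a conditional bound of the latter kind. We have not optimized the running times, and we do not know the best possible factor in (3). Backgrounds with probabilities approaching one, and planting laws with dependence between nodes, remain open.

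## Appendix

We first record standard tools. For the first lemma, see Janson et al. (2000, Chapter 2).

**Lemma A.1.** *Let $S$ contain nodes independently with probabilities $\rho_i$.*

*(i) (Harris) An increasing function of $S$ and a decreasing function of $S$ have nonpositive covariance.*

*(ii) (Janson) Let $N$ count the members of a family of nonempty sets that lie in $S$. Let $\Delta=\sum\rho(T\cup T')$, summed over ordered intersecting pairs of members, including $T=T'$. Then $\mathbb P(N\le\mathbb EN/2)\le\exp(-(\mathbb EN)^2/(8\Delta))$.*

*(iii) (Erdős–Tetali) The probability that $S$ contains $m$ pairwise disjoint members of a family $\mathcal C$ is at most $(\sum_{X\in\mathcal C}\rho(X))^m/m!$.*

**Lemma A.2.** *Let $W$ be symmetric with entries in $[-1,1]$, a deterministic diagonal, and independent centered entries above the diagonal. There is an absolute constant $C_0$ such that whp:*

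*(i) $\|W\|\le C_0\sqrt n$, and $\|W[U]\|\le C_0\sqrt{|U|\log n}$ for all $U$;*

*(ii) for all $x>0$ and all $X$ with $|X|>2C_0^2x^{-2}\log n$, at most $2C_0^2x^{-2}\log n$ nodes $v$ satisfy $|\overline W(v,X)|\ge x$.*

*Proof.* For fixed $U$, we have $\|W[U]\|\le C(\sqrt{|U|}+y)$ except with probability $4e^{-y^2}$ (Vershynin, 2018, Corollary 4.4.8). Take $y^2=n$ for the first bound in (i). For the second, take $y^2=2|U|\log n$ and a union bound.

For (ii), let $B$ be any set of such nodes with $|B|\le|X|$. Then
$$x|X|\sqrt{|B|}\le\|W[X\cup B]\|\sqrt{|X|}\le C_0|X|\sqrt{2\log n}.$$
So $|B|\le2C_0^2x^{-2}\log n<|X|$, and the same bound follows for the set of all such nodes. ∎

**Lemma A.3 (Completion).** *Whp $G$ has no clique of size at least $3\eta^{-1}\log n$. Moreover, there is $C_\eta\ge3/\eta$ such that under $H_1$ the following holds whp, simultaneously for all nonempty $U$. If*
$$|S\cap U|^2\ge C_\eta|U|\log n,\tag{4}$$
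*then $S$ is among the outputs of Algorithm 1 on $U$, and $S$ is the unique largest clique of $A$.*

*Proof.* The expected number of $q$-cliques of $G$ is at most $n^qe^{-\eta q(q-1)/2}$, which gives the first claim.

Condition on $S$. Since (4) implies $|S\cap U|\ge C_\eta\log n$, we may assume $|S|\ge C_\eta\log n$. For large $C_\eta$, a Chernoff bound shows that whp
$$\text{every }v\notin S\text{ has at least }\eta|S|/2\text{ non-neighbors in }S.\tag{5}$$
A clique not contained in $S$ then has at most $(1-\eta/2)|S|+3\eta^{-1}\log n<|S|$ nodes.

Couple $A$ to a supergraph $A^+$ in which the pairs not contained in $S$ are independent $\text{Bernoulli}(1-\eta)$ variables. Put $W_{ij}=A^+_{ij}-(1-\eta)$ on these pairs and $W_{ij}=0$ elsewhere. We work on the event of Lemma A.2.

Let $U$ satisfy (4), and write $K=S\cap U$, $s=|K|$ and $u=\mathbf 1_K/\sqrt s$. The matrix $uu^\top$ is feasible with value $s$. Since $W_{ij}=\eta$ on every edge of $A$ not inside $S$,
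$$s-1\le\sum_{i,j}Q_{ij}=s\,u^\top Qu+\eta^{-1}\langle W[U],Q\rangle+\sum_{i\in U\setminus K}Q_{ii}.$$
Hence $u^\top Qu\ge1-\xi$, where $\xi=(2+\eta^{-1}\|W[U]\|)/s\le\eta/64$ for large $C_\eta$.

As $\|Q\|_F\le1$, it follows that $\|Q-uu^\top\|_F^2\le2\xi$. Some column $j\in K$ therefore satisfies $\|sQ_{\cdot j}-\mathbf 1_K\|^2\le2\xi s$. For this $j$ and $s$,
$$|K'\triangle K|\le8\xi s\le\eta s/8.$$

Consequently $S\subseteq Y$. Each $v\in Y\setminus S$ has at least $(1-\eta/4)s$ neighbors in $K$, so $\overline W(v,K)\ge3\eta/4$. Lemma A.2(ii) gives $|Y\setminus S|\le\ell:=\lfloor4C_0^2\eta^{-2}\log n\rfloor$. For large $C_\eta$ we have $\ell<\eta|S|/2$, and by (5), Step 3 outputs exactly $S$. ∎

### A.1 Proof of Theorem 3.1

A *sunflower* in a set $V$ consists of a core $R\subseteq V$ and pairwise disjoint nonempty petals $T_1,\dots,T_m\subseteq V\setminus R$ with $|R\cup T_j|\le r$. Its *weight* is $\sum_j\beta(T_j\mid R)$. The key step is a weighted form of the lemma of Erdős and Rado (1960).

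**Lemma A.4.** *If every sunflower in $V$ has weight at most $L$, then for $1\le q\le r$,*
$$\sum_{X\subseteq V,\ |X|=q}\beta(X\mid\emptyset)\le(rL)^q.$$

*Proof.* Fix $R\subseteq V$ with $|R|<r$. Go through the possible petals in decreasing order of $\beta(\cdot\mid R)$, and keep each one that is disjoint from those already kept. Set $y_R(x)=\beta(T\mid R)$ if $x$ belongs to a kept petal $T$, and $y_R(x)=0$ otherwise. Then $\sum_xy_R(x)\le rL$. Also, every possible petal $T$ contains a node $x$ with $y_R(x)\ge\beta(T\mid R)$.

Now fix $X\subseteq V$ of size $q$. For $R\subseteq X$, put $\omega(R)=\max\{w(Y):R\subseteq Y\subseteq X\}$. If $R\ne X$, let $Y^*$ maximize $w$ subject to $R\subsetneq Y^*\subseteq X$. Some $x\in Y^*\setminus R$ satisfies
$$y_R(x)\ge\beta(Y^*\setminus R\mid R)\ge\frac{w(Y^*)}{\omega(R)}=\frac{\omega(R\cup\{x\})}{\omega(R)}.$$
Starting from $R=\emptyset$ and repeating, we obtain an ordering $x_1,\dots,x_q$ of $X$ with
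$$\prod_{j=1}^qy_{\{x_1,\dots,x_{j-1}\}}(x_j)\ge\frac{\omega(X)}{\omega(\emptyset)}=\beta(X\mid\emptyset).$$
The sum of the left side over all sequences of $q$ distinct nodes is at most $(rL)^q$. ∎

We now prove the theorem. There are at most $2^r\sum_{j\le r}\binom nj$ pairs $(R,T)$, and each requires examining at most $2^r$ subsets. Algorithm 1 takes polynomial time and is called at most $n^{r+2}$ times, a bound on the number of triples. This gives the running time. The claim under $H_0$ follows from Lemma A.3.

Under $H_1$, it suffices to show that whp some $U_\tau$ satisfies (4). Put
$$M=\Big\lfloor\frac k{2k_r}\Big\rfloor,\qquad\kappa=\frac M{16r^2\log^2n},\qquad a=\Big(\frac\kappa{r16^r}\Big)^{1/4}.$$
Since $r^316^r=O(20^r)$, condition (3) gives $a\to\infty$.

**Step 1: $S$ contains a heavy sunflower.** Split $S$ into classes $S_1,\dots,S_M$ by independent uniform labels. Each class has the planting law of size $k/M\ge2k_r$. Call $S_j$ *good* if
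$$\sum_{T\subseteq S_j,\ 1\le|T|\le r}M^{-|T|}w(T)\ge1.\tag{6}$$
By (1), each class is good with probability at least $1/2$.

For $j'\ne j$, the conditional probability that $S_{j'}$ is good given $S_j$ is a decreasing function of $S_j$. By Harris's inequality, the events of being good have pairwise nonpositive covariance. Chebyshev's inequality then shows that at least $M/4$ classes are good, with probability at least $1-4/M$. On this event there are two cases.

* Every good class contains a set of size at most $r$ with $w>1$. In each good class choose a set $T$ maximizing $w$ among sets of size at most $r$. It is nonempty and has $\beta(T\mid\emptyset)=1$. These sets form a sunflower with empty core and weight at least $M/4$.
* Some good class has $w\le1$ on all its subsets of size at most $r$. On these subsets $\beta(T\mid\emptyset)=w(T)$. If all its sunflowers had weight at most $M/(2r)$, Lemma A.4 would bound the left side of (6) by $\sum_{q=1}^r2^{-q}<1$, a contradiction.

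In both cases $S$ contains a sunflower of weight at least $M/(4r)$. Let $R$ be its core. For some $q$, the petals of size $q$ have total weight at least $M/(4r^2)$. Order their weights as $\beta_1\ge\beta_2\ge\cdots$.

Since $\sum_{m\le n}1/m\le2\log n$, some $m$ has $m\beta_m\ge2\kappa\log n$. Choose a power of two $b\in(\beta_m/2,\beta_m]$, and note that $b\ge1/n$. We conclude that whp some triple $\tau=(R,q,b)$ satisfies
$$R\subseteq S,\quad\text{and } S\text{ contains at least }b^{-1}\kappa\log n\text{ disjoint members of }\mathcal F_\tau.\tag{7}$$

**Step 2: Thinning retains enough sets.** Put $\mu_\tau=\sum_{T\in\mathcal E_\tau}\rho(T)$. Call $\tau$ *rich* if
$$b\mu_\tau\ge2^{-r-3}\kappa\log n.$$
This property is deterministic.

When thinning ends, every nonempty set has load at most $2$, because a load is increased only while it is below $1$, and then by at most $1$. Let $\mathcal C$ be the family of nonempty sets with final load at least $1$. Every $T\in\mathcal F_\tau$ contains a member of $\mathcal C$, namely a set that blocked it, or $T$ itself if it was added. Moreover,
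$$\sum_{X\in\mathcal C}\rho(X)\le\sum_{X\ne\emptyset}\rho(X)\,\mathrm{load}(X)\le2^r\mu_\tau.$$

Suppose $\tau$ is not rich, and let $m=\lceil b^{-1}\kappa\log n\rceil$. By Lemma A.1(iii), the probability of (7) is at most
$$(e2^r\mu_\tau/m)^m\le(e/8)^m\le n^{-\kappa}.$$
Since $\kappa\gg r$, a union bound and Step 1 show that whp $S$ contains the core of a rich triple. Let $\tau^*$ be the first rich triple, in a fixed order, whose core lies in $S$.

**Step 3: Three counts.** For a rich triple $\tau$, define:

* $N_\tau$, the number of members of $\mathcal E_\tau$ contained in $S$;
* $D_\tau$, the number of ordered intersecting pairs of those members, including equal pairs;
* $\Lambda_\tau$, the number of $T\in\mathcal E_\tau$ for which $R\cup T$ is a clique of $A$.

The first two depend only on $S\setminus R$. We have $\mathbb EN_\tau=\mu_\tau$. Grouping pairs by their intersection gives
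$$\mathbb ED_\tau\le\sum_{T\in\mathcal E_\tau}\rho(T)\sum_{\emptyset\ne X\subseteq T}\mathrm{load}(X)\le2^{r+1}\mu_\tau.\tag{8}$$
By Janson's inequality,
$$\mathbb P(N_\tau\le\mu_\tau/2)\le\exp(-2^{-r-4}\mu_\tau)\le n^{-\kappa/2^{2r+7}}.$$
Since $\kappa\gg r4^r$, whp $N_\tau>\mu_\tau/2$ for all rich triples.

If $R\subseteq S$ and $S\cap T=X$, then $R\cup T$ is a clique with conditional probability $\pi(R\cup T)/\pi(R\cup X)$. Since $\mathbb P(S\cap T=X)\le\rho(X)$,
$$\mathbb E_1[\Lambda_\tau\mid R\subseteq S]\le\sum_{T\in\mathcal E_\tau}\rho(T)\sum_{X\subseteq T}\frac{w(R\cup X)}{w(R\cup T)}\le\frac{2^r\mu_\tau}b.\tag{9}$$

Given $R\subseteq S$, the event $\{\tau^*=\tau\}$ says that no earlier rich triple has its core in $S$. It is therefore decreasing in $S\setminus R$, whereas $D_\tau$ and $\mathbb E_1[\Lambda_\tau\mid S]$ are increasing. By Harris's inequality, (8) and (9) remain valid after conditioning on $\tau^*=\tau$. Markov's inequality now shows that whp, for $\tau=\tau^*$,
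$$N_\tau>\mu_\tau/2,\qquad D_\tau\le a2^{r+1}\mu_\tau,\qquad\Lambda_\tau\le a2^r\mu_\tau/b.$$

**Conclusion.** Take $\tau=\tau^*$. Every member of $\mathcal E_\tau$ contained in $S$ lies in $U_\tau$. Let $e_x$ be the number of these members that contain $x$. By Cauchy–Schwarz,
$$(qN_\tau)^2=\Big(\sum_xe_x\Big)^2\le|S\cap U_\tau|\sum_xe_x^2\le|S\cap U_\tau|\,qD_\tau.$$
Thus $|S\cap U_\tau|\ge\mu_\tau/(a2^{r+3})$, while $|U_\tau|\le r\Lambda_\tau$. Therefore
$$\frac{|S\cap U_\tau|^2}{|U_\tau|}\ge\frac{b\mu_\tau}{ra^32^{3r+6}}\ge\frac{\kappa\log n}{ra^32^{4r+9}}=\frac{a\log n}{512}.$$
As $a\to\infty$, this proves (4). ∎

### A.2 Proof of Theorem 3.2

Part (a) uses the conditional low-degree method (Bandeira et al., 2022; Dhawan et al., 2023). Part (b) uses a dual certificate in the sense of Sohn and Wein (2025), which Fu and Sohn (2026) combined with conditioning in a homogeneous model. The certificate below accommodates any event determined by $S$.

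**The event $\mathcal G$.** Define
$$\mathcal G=\Big\{S:\ \sum_{T\subseteq S,\ 1\le|T|\le r}M^{|T|}w(T)<1\Big\}.$$
The union of $M$ independent copies of $S$ can be coupled inside a set drawn from the planting law of size $Mk$. As $Mk<k_r$, the latter set lies in $\mathcal G$ with probability above $1/2$. Since $\mathcal G$ is closed under taking subsets, $\mathbb P(\mathcal G)^M>1/2$. Hence $\mathbb P(\mathcal G^c)\le1/M$.

**The expansion.** For a graph $H$ with node set $V(H)\subseteq[n]$, put
$$\chi_H=\prod_{e\in E(H)}(A_e/P_e-1),\qquad s_H=\prod_{e\in E(H)}(1/P_e-1).$$
Under $H_0$, the $\chi_H$ with distinct edge sets are orthogonal, with squared norms $s_H$. The $r$-local statistics are spanned by those whose edges touch at most $r$ nodes. Expanding products gives
$$\sum_{H:\,V(H)=T}s_H=\frac1{\pi(T)},\qquad L_S:=\prod_{e\subseteq S}\frac{A_e}{P_e}=\sum_{H:\,V(H)=S}\chi_H.\tag{10}$$
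Here $L_S$ is the likelihood ratio of $A$ given $S$ with respect to $H_0$.

**Proof of (a).** Let $H$ range over graphs with between $2$ and $r$ nodes, none of them isolated. Then
$$c_H:=\mathbb E_1[\chi_H\mid\mathcal G]/s_H=\mathbb P(V(H)\subseteq S\mid\mathcal G)\le\rho(V(H))/\mathbb P(\mathcal G).$$
Apply this bound to one of the two factors in $c_H^2$, and use (10). This gives
$$\sum_Hc_H^2s_H\le\frac{\mathbb E[Z_r(S)\mid\mathcal G]}{\mathbb P(\mathcal G)}\le\frac4{3M}.$$
Expanding $f$ and applying Cauchy–Schwarz yields $|\mathbb E_1[f\mid\mathcal G]-\mathbb E_0f|\le2\,\mathrm{sd}_0f/\sqrt M$. Also,
$$|\mathbb E_1[f\mid\mathcal G]-\mathbb E_1f|=\frac{|\mathrm{Cov}_1(f,\mathbf 1_{\mathcal G})|}{\mathbb P(\mathcal G)}\le\frac{2\,\mathrm{sd}_1f}{\sqrt M}.$$
The triangle inequality proves (a).

**Proof of (b).** Let $\mathcal H_i$ be the set of connected graphs that contain node $i$ and have at most $r$ nodes, including the one-node graph.

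Fix a value of $S$ containing $i$. In the expansion (10) of $L_S$, group the graphs according to the connected component $H$ of $i$. Each group sums to $\chi_HL_{S\setminus V(H)}$. Groups with $|V(H)|>r$ are orthogonal to every $r$-local $f$. Hence
$$\mathbb E_0[fL_S]=\sum_{H\in\mathcal H_i,\ V(H)\subseteq S}\mathbb E_0[f\chi_HL_{S\setminus V(H)}].\tag{11}$$

Let $\nu$ be the law of $S$, and put $\lambda(T)=\prod_{j\in T}\rho_j/(1-\rho_j)\le2^{|T|}\rho(T)$. For disjoint $S'$ and $T$ we have $\nu(S'\cup T)=\nu(S')\lambda(T)$. Multiply (11) by $\nu(S)$, sum over $S\in\mathcal G$ containing $i$, and substitute $S'=S\setminus V(H)$. We obtain
$$\mathbb E_1[f\,\mathbf 1\{i\in S\}\mathbf 1_{\mathcal G}]=\mathbb E_1[fg_i],\tag{12}$$
where
$$g_i(A,S)=\sum_{H\in\mathcal H_i}\lambda(V(H))\,\mathbf 1\{S\cap V(H)=\emptyset,\ S\cup V(H)\in\mathcal G\}\,\chi_H(A).$$

Given $S$, the surviving $\chi_H$ involve only edges that have their null distribution, so they are orthogonal. Reversing the substitution and using (10),
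$$\mathbb E_1g_i^2=\sum_{S\in\mathcal G}\nu(S)\sum_{H\in\mathcal H_i,\ V(H)\subseteq S}\lambda(V(H))s_H\le\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\in T\subseteq S,\ |T|\le r}2^{|T|}w(T)\Big].$$
For $M\ge4$ and $q\ge1$ we have $q2^q\le(2/M)M^q$. The definition of $\mathcal G$ therefore gives $\sum_i\mathbb E_1g_i^2\le2/M$. The first claim follows from (12) and Cauchy–Schwarz.

If $k\ge1$, then $\mathbb E[|S|\mathbf 1_{\mathcal G^c}]\le\sqrt{(k^2+k)/M}\le k\sqrt{2/M}$. Writing $x^2=\mathbb E_1\sum_if_i^2$, we get $\mathbb E_1\sum_{i\in S}f_i\le cx$, where
$$c=\sqrt{2/M}+\big(k\sqrt{2/M}\big)^{1/2},\qquad c^2\le6k/\sqrt M.$$
The mean squared error is thus at least $x^2-2cx+k\ge k-c^2$. ∎

### A.3 Proof of Theorem 3.3

For (a), put $\delta=\epsilon/r$ and $k=n^{-\epsilon}k^*_\delta$. With probability at least $1-1/4-1/5>1/2$, the set $S$ has no $\delta$-rare pair and has at most $5k$ nodes. On this event,
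$$Z_r(S)\le\sum_{q=1}^r(5k^2/n)^qn^{\delta q(q-1)/2}\le\sum_{q=1}^r(5n^{-3\epsilon/2})^q<1.$$
Hence $k_r\ge k$.

For (b), and in the next subsection, we may assume $\delta\le\epsilon/(2d+5)$, because decreasing $\delta$ cannot increase $h_\delta$. Put $t=n^{-\delta}$ and $N=(5/t)^d$.

**Lemma A.5.** *Suppose $P$ has rank at most $d$, $k\ge n^\epsilon h_\delta$, and $n$ is large. Then $[n]$ has a partition into at most $N$ cells such that rows of $P$ in the same cell differ entrywise by at most $t$. There are cells $I,J$, possibly equal, with*
$$|I|,|J|\ge m:=4Nt^{-4}n/k,\qquad P_{uv}\le3t\quad\text{for all }u\in I,\ v\in J.$$

*Proof.* The rows lie in the unit ball, for the maximum norm, of a space of dimension at most $d$. By the volume bound, this ball is covered by at most $(1+4/t)^d\le N$ balls of radius $t/2$. This gives the partition.

A set drawn from the planting law of size $h_\delta$ meets a cell of fewer than $m$ nodes with probability at most
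$$Nmh_\delta/n\le4\cdot25^d\,t^{-2d-4}n^{-\epsilon}\le4\cdot25^d\,t<1/4.$$
By the definition of $h_\delta$, some $\delta$-rare pair $i,j$ therefore has both nodes in cells of size at least $m$. Call these cells $I$ and $J$. By symmetry, $P_{uv}\le P_{iv}+t\le P_{ij}+2t\le3t$. ∎

To prove (b), we may assume $n^\epsilon k^*_\delta<2\sqrt n$, since $k_r\le2\sqrt n$. Then $k^*_\delta=h_\delta$. Take $k=n^\epsilon h_\delta$ and $\ell=\lceil3/\delta\rceil$. By Lemma A.5, whp $S$ contains disjoint $\ell$-subsets of $I$ and $J$. Their union $T$ satisfies $w(T)\ge n^{-2\ell}(3t)^{-\ell^2}\ge1$ for large $n$. Thus $r=2\ell$ works. ∎

### A.4 Proof of Theorem 3.4

Algorithm 3 considers polynomially many shortlists, and the claim under $H_0$ follows from Lemma A.3. Under $H_1$, it again suffices to find a shortlist satisfying (4). If $k>\sqrt n\log n$, then $[n]$ is one whp.

Assume from now on that $k\le\sqrt n\log n$. Then $k\ge n^\epsilon h_\delta$, so Lemma A.5 applies, and $m\ge4t^{-4}\sqrt n/\log n$. We work on the whp event that $|S|\le2k$ and that Lemma A.2 holds for $W=G-P$.

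**Step 1: One accurate row.** We have $\|A-P\|\le\|W\|+|S|\le3\sqrt n\log n$ and $\|\widehat P-A\|\le\|P-A\|$. Since $\widehat P-P$ has rank at most $2d$,
$$\|\widehat P-P\|_F^2\le8d\|A-P\|^2\le72dn\log^2n.$$
Choose $i\in I$ with the smallest squared row error. The number of $v$ with $|\widehat P_{iv}-P_{iv}|>t$ is at most
$$\frac{72dn\log^2n}{mt^2}\le\frac{tm}2.$$

Write $X=X_i$. It contains all but $tm/2$ nodes of $J$, so $|X|\ge m/2$. All but $t|X|$ of its nodes $v$ have $P_{iv}\le5t$. Consequently $\overline P(u,X)\le7t$ for all $u\in I$.

**Step 2: The set $V_i$.** Let $B=\{v:|\overline W(v,X)|\ge t\}$. Lemma A.2(ii) holds for all sets at once, so it applies to the data-dependent set $X$ and gives $|B|\le t^{-3}$. Also,
$$0\le\overline A(v,X)-\overline G(v,X)\le|S|/|X|\le4k/m\le t.$$
It follows that
$$I\setminus B\subseteq V_i,\qquad\overline P(v,X)\le10t\quad\text{for all }v\in V_i\setminus B.\tag{13}$$

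**Step 3: Choosing the joint egonet.** Call a cell *large* if it has at least $t^{-4}n/k$ nodes. The cells are deterministic. By the Chernoff and Hoeffding bounds, whp every large cell $C$ and every $v\notin S$ satisfy
$$|S\cap C|\ge t^{-4}/2,\qquad\overline A(v,S\cap C)\le\overline P(v,S\cap C)+t.\tag{14}$$
The other cells contain at most $m/4$ nodes in total. So the set $X'$ of nodes of $X$ lying in large cells has $|X'|\ge|X|/2$.

Fix $A$ and $S$ with all these properties. Draw $x$ uniformly from $X'$, and then draw $u$ uniformly from the members of $S$ in the cell of $x$. For $v\in V_i\setminus(B\cup S)$, relations (13) and (14) and the diameter of the cells give
$$\mathbb P_u(A_{uv}=1)\le\overline P(v,X')+2t\le22t.$$
Make $\ell=\lceil2/\delta\rceil$ independent draws. The expected number of such $v$ adjacent to all the drawn nodes is at most $n(22t)^\ell<1$. Hence there is $R\subseteq S$ with $|R|\le\ell$ such that $U=V_i\cap\mathcal N_R$ satisfies $U\setminus S\subseteq B$.

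**Conclusion.** By (13), the set $U$ contains $(S\cap I)\setminus(B\cup R)$. Since $I$ is a large cell, $|S\cap U|\ge t^{-4}/3\ge|U\setminus S|$. Therefore
$$\frac{|S\cap U|^2}{|U|}\ge\frac{t^{-4}}6\gg\log n,$$
which proves (4). ∎
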